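\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage,mathtools,hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\pk}{\mathnormal{pk}}
\DeclareMathOperator{\dd}{\mathnormal{dd}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Equidistribution of peak heights on $k$-Dyck paths:\\ the moduli $k$, $k+1$ and $k+2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We find all pairs of disjoint sets of heights, periodic or not, for which the numbers of non-rightmost peaks are equidistributed on $k$-Dyck paths of every length. Besides the pairs given by Burstein's theorem on heights modulo $k$, there is none for odd $k$, and for even $k$ there is exactly one for each odd divisor $M>1$ of $k+2$, formed by the heights $-2$ and $M-2$ modulo $2M$. We also classify the disjoint pairs when the rightmost peak is counted, where the modulus $k+1$ takes the place of $k+2$. For non-rightmost peaks, we remove the disjointness assumption when $k$ is odd or $k+2$ is a power of $2$.
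\end{abstract}

\section{Introduction} \label{sec:intro}

Fix an integer $k\ge 1$. A \emph{$k$-Dyck path} is a lattice path with steps $u=(1,1)$ and $d=(1,-k)$ that starts at the origin, ends at height $0$, and never has negative height. Its \emph{down-size} is the number of its steps $d$. A \emph{peak} is a factor $ud$, its \emph{height} is that of its middle vertex, and a \emph{double descent} is a factor $dd$.

For $k=1$, an involution of Deutsch \cite{Deutsch} exchanges the number of non-rightmost peaks with the number of double descents. Burstein \cite{Burstein} extended this to all $k$: if the non-rightmost peaks are sorted by height modulo $k$, then the $k$ resulting statistics and the number of double descents have a symmetric joint distribution. The closest other results that we know of also concern the modulus $k$. DeJager et al.\ \cite{DNSD} studied paths whose peaks all lie in one residue class, and Heuberger, Selkirk and Wagner \cite{HSW} found the joint distribution of down-steps by residue class. Other sets of heights have been studied for $k=1$, by Mansour \cite{Mansour} for peaks at one height, by Eu, Liu and Yeh \cite{ELY} for peaks avoiding an arbitrary set, and by Eu and Fu \cite{EF} for up-steps in residue classes.

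We ask how far Burstein's theorem can be extended when the residue classes modulo $k$ are replaced by arbitrary sets of heights. For disjoint sets, it turns out to account for every equidistribution if and only if $k$ is odd or $k+2$ is a power of $2$. For the remaining values $k=4,8,10,12,16,\dots$, it misses finitely many pairs. For instance, on $4$-Dyck paths the non-rightmost peaks at heights $1$ and $4$ modulo $6$ have a symmetric joint distribution.

In Section \ref{sec:main} we construct these exceptional pairs and prove that there are no other disjoint pairs. We use a theorem of Szeg\H{o} to show that equality of means forces the two sets to be periodic, and we compare variances to finish the classification. We then deduce three ways in which Burstein's theorem is best possible.

In Section \ref{sec:ext} we treat overlapping sets, completely so when $k$ is odd or $k+2$ is a power of $2$. We also classify the disjoint pairs when the rightmost peak is counted, which produces a family of equidistributions modulo $k+1$.

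\section{Main results} \label{sec:main}

Write $\mathcal{P}^k_n$ for the set of $k$-Dyck paths of down-size $n$. We call two statistics, or two tuples of statistics, \emph{equidistributed} if they have the same distribution on $\mathcal{P}^k_n$ for every $n\ge 0$.

Every peak has height at least $k$, so it is convenient to work with its \emph{level}, by which we mean its height minus $k$. For $A\subseteq\N=\{0,1,2,\dots\}$, let $\pk_A(P)$ be the number of non-rightmost peaks of $P$ with level in $A$. Put
\[
R(i,m)=\{j\in\N : j\equiv i \pmod m\},\qquad \pk_i=\pk_{R(i,k)},\qquad \pk=\pk_{\N},
\]
and let $\dd(P)$ be the number of double descents of $P$. Burstein's theorem \cite[Theorem 2.1]{Burstein} says that $(\pk_0,\dots,\pk_{k-1},\dd)$ is equidistributed with every rearrangement of itself.

\begin{definition} \label{def:exceptional}
Let $k$ be even and let $M>1$ be an odd divisor of $k+2$. We call $\{R(0,2M),R(M,2M)\}$ an \emph{exceptional pair}. The corresponding heights are $-2$ and $M-2$ modulo $2M$.
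\end{definition}

\begin{theorem} \label{thm:exceptional}
If $\{A,B\}$ is an exceptional pair, then $(\pk_A,\pk_B)$ and $(\pk_B,\pk_A)$ are equidistributed.
\end{theorem}

\begin{theorem} \label{thm:classification}
For disjoint nonempty sets $A,B\subseteq\N$, the following are equivalent:
\begin{itemize}
\item[(a)] $\pk_A$ and $\pk_B$ are equidistributed;
\item[(b)] $\pk_A$ and $\pk_B$ have the same mean and the same variance on $\mathcal{P}^k_n$ for all sufficiently large $n$;
\item[(c)] $A$ and $B$ are unions of equally many residue classes modulo $k$, or $\{A,B\}$ is an exceptional pair.
\end{itemize}
\end{theorem}

\begin{example} \label{ex:four}
Let $k=4$, $A=R(0,6)$ and $B=R(3,6)$. The $35$ paths of down-size $3$ are $u^adu^{b-a}du^{12-b}d$ with $4\le a\le b$ and $8\le b\le 12$. Such a path has a non-rightmost peak at level $a-4$ if $a<12$, and another at level $b-8$ if $a<b<12$. Hence
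\[
\sum_{P\in\mathcal{P}^4_3}q^{\pk_A(P)}s^{\pk_B(P)}=16+7q+7s+q^2+3qs+s^2.
\]
On the $22$ paths with $\dd=0$, the totals of $\pk_A$ and $\pk_B$ are $9$ and $11$. So, unlike an exchange of two classes modulo $k$, this symmetry cannot preserve $\dd$.

The variance cannot be dropped from (b). The sets $A'=R(0,2)\setminus A$ and $B'=R(1,2)\setminus B$ give equal means for every $n$, by Burstein's theorem and Theorem \ref{thm:exceptional}. However, two paths in $\mathcal{P}^4_3$ have $\pk_{A'}=2$, and only one has $\pk_{B'}=2$.
\end{example}

We begin with the two standard decompositions that are also used in \cite{Burstein}. Give weight $x$ to each down-step and weight $q_i$ to each peak at level $i$. Let $C_j$ be the generating function of $k$-Dyck paths lifted so as to start at height $j$, where levels are measured after lifting and all peaks are weighted. A nonempty path factors uniquely as $P_0uP_1u\cdots uP_kd$ with $k$-Dyck paths $P_0,\dots,P_k$, and its last step is in a peak exactly when $P_k$ is empty. Therefore
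\begin{equation} \label{eq:C}
C_j=1+xC_jC_{j+1}\cdots C_{j+k-1}\,(C_{j+k}+q_j-1).
\end{equation}
A path ending in exactly $m$ down-steps factors uniquely as $Q_0uQ_1u\cdots Q_{km-1}ud^m$ with $k$-Dyck paths $Q_i$. So the generating function of $k$-Dyck paths in which the rightmost peak is left unweighted is
\begin{equation} \label{eq:Z}
Z=\sum_{m\ge 0}x^mC_0C_1\cdots C_{km-1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:exceptional}]
Let $q_j=q$ on $R(0,2M)$, let $q_j=s$ on $R(M,2M)$, and let $q_j=1$ otherwise. Then $q_j$ and $C_j$ have period $2M$, and we extend both periodically to all integers $j$. Define $\psi_j$ for $j\in\mathbb{Z}$ by $\psi_0=1$ and $\psi_{j+1}=C_j\psi_j$. Since $2M$ divides $k+2$, we may put
\[
\rho=C_0C_1\cdots C_{2M-1},\qquad X=x\rho^{(k+2)/(2M)}.
\]
Exchanging $q$ and $s$ replaces each $C_j$ by $C_{j+M}$, and so fixes $\rho$ and $X$. It is therefore enough to express $Z$ in terms of $\rho$ and $X$ alone.

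We have $\psi_{j+2M}=\rho\psi_j$ and $x\psi_{j+k+2}=X\psi_j$. Thus \eqref{eq:Z} becomes
\begin{equation} \label{eq:Z-psi}
Z=\sum_{m\ge 0}X^m\psi_{-2m}=\frac{1}{1-X^M/\rho}\sum_{m=0}^{M-1}X^m\psi_{-2m},
\end{equation}
while \eqref{eq:C}, multiplied by $\psi_j$, gives $\psi_{j+1}=\psi_j+X\psi_{j-1}$ whenever $M\nmid j$. Let $F_0=0$, $F_1=1$ and $F_{r+1}=F_r+XF_{r-1}$. If $a$ is a multiple of $M$, then
\[
F_M\psi_{a+r}=(-X)^rF_{M-r}\,\psi_a+F_r\,\psi_{a+M}\qquad(0\le r\le M).
\]
Indeed, the difference of the two sides satisfies the recurrence of $F_r$ and vanishes at $r=0$, so it is a multiple of $F_r$. It also vanishes at $r=M$, and $F_M\ne0$.

Since $M$ is odd, for $1\le m\le (M-1)/2$ we obtain
\begin{align*}
F_M\psi_{-2m}&=-X^{M-2m}F_{2m}\,\psi_{-M}+F_{M-2m},\\
F_M\psi_{-2(M-m)}&=X^{2m}F_{M-2m}/\rho+F_{2m}\,\psi_{-M}.
\end{align*}
When we add the terms $m$ and $M-m$ of the last sum in \eqref{eq:Z-psi}, the series $\psi_{-M}$ cancels, and what remains is $(1+X^M/\rho)X^mF_{M-2m}/F_M$. The sum of $X^mF_{M-2m}=X^mF_{M-2m+1}-X^{m+1}F_{M-2m-1}$ over these $m$ telescopes to $XF_{M-1}$. Including the term $m=0$, we conclude that
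\[
Z=\frac{\rho F_{M+1}+X^{M+1}F_{M-1}}{(\rho-X^M)F_M}. \qedhere
\]
\end{proof}

We now turn to Theorem \ref{thm:classification}, for which we need the first two moments of the peak statistics.

\begin{definition} \label{def:moments}
Let $a=(a_j)_{j\ge0}$ and $b=(b_j)_{j\ge0}$ be sequences. If $\ell_1,\ell_2,\dots$ denote the levels of the non-rightmost peaks of $P$ from left to right, put
\[
\Phi(a)=\sum_{n\ge0}x^n\sum_{P\in\mathcal{P}^k_n}\sum_{i}a_{\ell_i},\qquad
\Psi(a,b)=\sum_{n\ge0}x^n\sum_{P\in\mathcal{P}^k_n}\sum_{i<i'}a_{\ell_i}b_{\ell_{i'}}.
\]
For geometric sequences $a_j=\alpha^j$ and $b_j=v^j$, we write $\Phi[\alpha]$ and $\Psi[\alpha,v]$.
\end{definition}

Let $C=1+xC^{k+1}$ be the generating function of all $k$-Dyck paths, and put
\[
z=\frac{1}{xC^k},\qquad p(v)=1+v+\dots+v^k.
\]
Then $xC^{k+1}=1/(z-1)$ and $x=(z-1)^k/z^{k+1}$. We regard power series in $x$ as power series in $1/z$.

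\begin{lemma} \label{lem:moments}
We have $\Phi(a)=\sum_j a_j\phi_j$, where $\phi_j$ is a rational function of $z$ with a pole of order exactly $j+1$ at $z=1$, and
\begin{equation} \label{eq:Phi}
\Phi[v]=\frac{1}{z-p(v)}-\frac{1}{z-v^k}.
\end{equation}
Moreover, for $\alpha\ne1$,
\begin{equation} \label{eq:Psi}
\Psi[\alpha,v]=\frac{z-1}{z}\cdot\frac{\Phi[v]-\alpha^k\Phi[\alpha v]}{(1-\alpha)(z-p(\alpha))},
\qquad
\Psi[1,v]=\frac{z-1}{z}\cdot\frac{k\Phi[v]+v\,\partial_v\Phi[v]}{z-k-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $H_j$ count, by down-steps, the paths from height $j$ to height $0$ whose heights are positive before the last vertex, with $H_0=1$ and $H_j=0$ for $j<0$. Cutting at the first step that ends below height $j$, we get $H_j=\sum_{i=1}^kxC^{k+1-i}H_{j-i}$ for $j\ge1$. So $h_j=C^jH_j$ satisfies $h_j=(h_{j-1}+\dots+h_{j-k})/(z-1)$ for $j\ge1$. It follows that $h_j$ is a monic polynomial of degree $j$ in $1/(z-1)$ for $j\ge0$, and that
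\[
\sum_{j\ge0}h_jv^j=\frac{z-1}{z-p(v)}.
\]
Cutting at the first visit to the minimum height $m$, we see that the nonnegative paths from height $i$ to height $l$ are counted by
\[
K(i,l)=\sum_{m=0}^{l}H_{i-m}C^{l-m+1}=C^{l-i+1}\sum_{m=0}^{l}h_{i-m}.
\]
The $k$-Dyck paths with a marked peak at level $j$ are thus counted by $K(0,j+k-1)\,x\,K(j,0)=h_j/(z-1)$. The marked peak can be rightmost only if $j=km$ for some $m\ge0$, and those paths are counted by $K(0,km+k-1)x^{m+1}=z^{-m-1}$. Subtracting gives $\phi_j$, the order of its pole, and \eqref{eq:Phi}.

Marking an additional, earlier peak at level $i$ replaces the factor $K(0,j+k-1)$ of $\phi_j$ by $K(0,i+k-1)\,x\,K(i,j+k-1)$. This multiplies $\phi_j$ by $z^{-1}\sum_{m=0}^{j+k-1}h_{i-m}$. Hence, for every $\alpha$,
\[
\Psi[\alpha,v]=\frac{z-1}{z(z-p(\alpha))}\sum_{j\ge0}(1+\alpha+\dots+\alpha^{j+k-1})\,v^j\phi_j,
\]
which is \eqref{eq:Psi}.
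\end{proof}

Let $\mu_m$ be the group of $m$-th roots of unity. On the unit circle, $p(\alpha)=1$ exactly for $\alpha\in\mu_k\setminus\{1\}$, and $p(\alpha)=0$ exactly for $\alpha\in\mu_{k+1}\setminus\{1\}$. No other value is repeated.

\begin{lemma} \label{lem:injective}
If $|\alpha|=|\beta|=1$ and $p(\alpha)=p(\beta)\notin\{0,1\}$, then $\alpha=\beta$.
\end{lemma}

\begin{proof}
We have $p(\alpha)=\alpha^k\,\overline{p(\alpha)}$ and $p(\alpha)-1=\alpha^{k+1}\bigl(\overline{p(\alpha)}-1\bigr)$. So a value $p(\alpha)\notin\{0,1\}$ determines both $\alpha^k$ and $\alpha^{k+1}$.
\end{proof}

A periodic sequence $b$ has a unique expansion $b_j=\sum_\alpha\hat b(\alpha)\alpha^j$ over finitely many roots of unity, where $\hat b(\alpha)$ is the average of $b_j\alpha^{-j}$. We will use the following theorem of Szeg\H{o} \cite{Szego} (see also \cite[Theorem 5.1]{BS}): \emph{if the coefficients of a power series take finitely many values and the series continues analytically across some point of the unit circle, then the coefficients are eventually periodic.}

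\begin{proposition} \label{prop:means}
Let $w$ be a sequence with finitely many values such that $\Phi(w)$ is a polynomial in $x$. Then $\Phi(w)=0$, the sequence $w$ is periodic, and $\hat w(1)=0$. If the set
\[
T=\{\alpha\notin\mu_k:\hat w(\alpha)\ne0\}
\]
is nonempty, then $k$ is even and the following hold.
\begin{itemize}
\item[(i)] Each $\alpha\in T$ lies in $\mu_{k+2}$, and $-\alpha$ has odd order greater than $1$.
\item[(ii)] The map $\sigma(\beta)=-\beta^2$ permutes $T$, and $\hat w(\sigma(\beta))=\hat w(\beta)$ and $p(\sigma(\beta))=\beta^k$ for all $\beta\in T$.
\end{itemize}
In particular, $w$ has period $k$ if $k$ is odd or $k+2$ is a power of $2$.
\end{proposition}

\begin{proof}
We first show that $w$ is eventually periodic. The series
\[
W(v)=\sum_{j\ge0}w_jv^{-j-1},\qquad \Lambda(z)=\sum_{m\ge0}w_{km}z^{-m-1}
\]
are analytic outside the closed unit disk. By the triangle inequality, all roots of $p(v)=k+1$ other than the simple root $v=1$ lie outside that disk. They are simple too, because the derivative of $(1-v)(p(v)-k-1)$ is $(k+1)(1-v^k)$. So near $z=k+1$ the roots $v_1,\dots,v_k$ of $p(v)=z$ are analytic in $z$, with $v_1(k+1)=1$ and $|v_i|>1$ for $i\ge2$.

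The double series $\sum_{m,j}w_jz^{-m-1}[v^j]p(v)^m$ converges absolutely for $|z|>k+1$. For real $z$ slightly larger than $k+1$ we have $v_1>1$, and partial fractions in \eqref{eq:Phi} give
\[
\Phi(w)=\sum_{j\ge0}w_j[v^j]\frac{1}{z-p(v)}-\Lambda(z)=\sum_{i=1}^k\frac{W(v_i)}{p'(v_i)}-\Lambda(z).
\]
Here $\Phi(w)$, $\Lambda(z)$ and the terms with $i\ge2$ are analytic in a full neighborhood of $z=k+1$. Solving for $W(v_1)$ and substituting $z=p(v_1)$ continues $W$ analytically across the point $1$. By Szeg\H{o}'s theorem, $w$ is eventually periodic.

Write $w_j=\sum_\alpha c_\alpha\alpha^j+r_j$, with finitely many roots of unity $\alpha$ and finitely many nonzero $r_j$. Then we have an identity of rational functions,
\[
\Phi(w)=\sum_\alpha c_\alpha\left(\frac{1}{z-p(\alpha)}-\frac{1}{z-\alpha^k}\right)+\sum_jr_j\phi_j.
\]
The left side has no pole at $z=1$, so Lemma \ref{lem:moments} gives $r_j=0$ for $j\ge1$. Since $\phi_0=1/(z-1)-1/z$, all poles on the right are now simple. But a nonconstant polynomial in $x$ has a pole of order at least $k+1\ge2$ at $z=0$, and $\Phi(w)$ has no constant term. Hence $\Phi(w)=0$. The residue at $z=k+1$ gives $c_1=0$. The terms with $\alpha\in\mu_k\setminus\{1\}$ vanish identically, so the residue at $z=1$ gives $r_0=0$. Thus $w$ is periodic, $c_\alpha=\hat w(\alpha)$, and
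\begin{equation} \label{eq:T}
\sum_{\alpha\in T}\frac{c_\alpha}{z-p(\alpha)}=\sum_{\beta\in T}\frac{c_\beta}{z-\beta^k}.
\end{equation}

Let $\alpha\in T\setminus\mu_{k+1}$. By Lemma \ref{lem:injective}, the left side of \eqref{eq:T} has a pole at $p(\alpha)$, so $|p(\alpha)|=1$. This means that $|1-\alpha^{k+1}|=|1-\alpha|$, that is, $\alpha^{k+1}=\alpha^{\pm1}$. As $\alpha\notin\mu_k$, we get $\alpha\in\mu_{k+2}$ and $p(\alpha)=-1/\alpha$.

Now suppose that $\alpha\in T\cap\mu_{k+1}$. Then $\alpha^k=1/\alpha$, and no other element of $T\subseteq\mu_{k+1}\cup\mu_{k+2}$ has this $k$-th power. So the right side of \eqref{eq:T} has a pole at $1/\alpha$, which forces $-\alpha\in T\cap\mu_{k+2}$. Then $\alpha^2\in\mu_{k+1}\cap\mu_{k+2}=\{1\}$, and one of $\alpha,-\alpha$ equals $1$, contrary to $1\notin T$. Therefore $T\subseteq\mu_{k+2}$.

Equation \eqref{eq:T} now reads $\sum_{\alpha\in T}c_\alpha/(z+1/\alpha)=\sum_{\beta\in T}c_\beta/(z+1/\sigma(\beta))$. It implies that $T\subseteq\sigma(T)$, so $\sigma$ permutes the finite set $T$, and (ii) follows. Equivalently, squaring permutes $-T$, so all elements of $-T$ have odd order. The elements of $T\subseteq\mu_{k+2}$ then have even order, so $k$ is even if $T\ne\emptyset$. In that case $-1\in\mu_k$, so $1\notin -T$, and (i) follows.
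\end{proof}

Suppose that $T\ne\emptyset$, and let $M$ be the least common multiple of the orders of the elements of $-T$. Then $M>1$ is odd and divides $k+2$, so it is coprime to $k$. Proposition \ref{prop:means} lets us write
\begin{equation} \label{eq:fg}
(-1)^jw_j=f_j+g_j,\qquad g_j=c+\sum_{\gamma\in -T}\hat w(-\gamma)\gamma^j,
\end{equation}
where $f$ has period $k$ and the constant $c$ is chosen so that $f_0=0$. Here $\hat f(-1)=\hat w(1)=0$, while $g$ is nonconstant, has period $M$, and satisfies $g_{2j}=g_j$. The next lemma extracts the information we need from the second moment.

\begin{lemma} \label{lem:double-pole}
Let $w$ and $T\ne\emptyset$ be as in Proposition \ref{prop:means}. Let $e$ be a real periodic sequence, and put $\eta(\beta)=\sum_{\zeta\in\mu_k}\hat e(\zeta\beta)$. Suppose that $\hat e(\beta)=0$ and $\eta(\sigma(\beta))=\eta(\beta)$ for all $\beta\in T$. If $\Psi(w,e)+\Psi(e,w)$ is a polynomial in $x$, then $\eta(\beta)=\hat e(1)$ for all $\beta\in T$.
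\end{lemma}

\begin{proof}
For a sequence $b$, let $b^\delta$ denote the sequence $(\delta^jb_j)_{j\ge0}$. Since $\Phi(w)=0$ and $\hat w(1)=0$, Lemma \ref{lem:moments} gives
\begin{align*}
\frac{z}{z-1}\bigl(\Psi(w,e)+\Psi(e,w)\bigr)
={}&\sum_{\delta\ne1}\hat w(\delta)\frac{\Phi(e)-\delta^k\Phi(e^\delta)}{(1-\delta)(z-p(\delta))}
-\sum_{\delta\ne1}\hat e(\delta)\frac{\delta^k\Phi(w^\delta)}{(1-\delta)(z-p(\delta))}\\
&+\frac{\hat e(1)}{z-k-1}\sum_\delta\hat w(\delta)\left(\frac{\delta p'(\delta)}{(z-p(\delta))^2}-\frac{k\delta^k}{(z-\delta^k)^2}\right).
\end{align*}
Fix $\beta\in T$, and put $\alpha=\sigma(\beta)$ and $z_0=p(\alpha)=\beta^k\notin\{0,1\}$. The left side has no pole at $z_0$. We compute the coefficient of $(z-z_0)^{-2}$ on the right, recalling from Lemma \ref{lem:injective} that $p(\delta)=z_0$ only for $\delta=\alpha$.

For periodic $b$, the function $\Phi(b)$ has at most a simple pole at $z_0$, with residue $\hat b(\alpha)-\sum_{\zeta\in\mu_k}\hat b(\zeta\beta)$. For $b=e$ this is $-\eta(\beta)$. For $b=e^\alpha$ it is $\hat e(1)-\overline{\eta(\beta)}$, because $\beta/\alpha=-\bar\beta$, $-1\in\mu_k$, and $e$ is real. So the first sum contributes
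\[
\frac{\hat w(\alpha)}{1-\alpha}\Bigl(-\eta(\beta)-\alpha^{-2}\bigl(\hat e(1)-\overline{\eta(\beta)}\bigr)\Bigr).
\]
The second sum contributes nothing, since $\hat e(\alpha)=0$. In the third, only the first fraction with $\delta=\alpha$ and the second fraction with $\delta=\beta$ have poles at $z_0$, by Proposition \ref{prop:means}(ii). Using $\hat w(\beta)=\hat w(\alpha)$ and the identity $(1-v)(vp'(v)-kp(v))=p(v)-k-1$, we find that they contribute
\[
\hat e(1)\hat w(\alpha)\,\frac{\alpha p'(\alpha)-kp(\alpha)}{p(\alpha)-k-1}=\frac{\hat w(\alpha)}{1-\alpha}\,\hat e(1).
\]
Therefore $\xi=\hat e(1)-\eta(\beta)$ satisfies $\xi=\alpha^{-2}\bar\xi$. Replacing $\beta$ by $\sigma(\beta)$ leaves $\xi$ unchanged and replaces $\alpha$ by $-\alpha^2$, so also $\xi=\alpha^{-4}\bar\xi$. As $\alpha^2\ne1$, we get $\xi=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:classification}]
Burstein's theorem and Theorem \ref{thm:exceptional} show that (c) implies (a), and (a) clearly implies (b). Assume (b), and put $w=\one_A-\one_B$ and $e=\one_A+\one_B=|w|$. Then $\Phi(w)$ and
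\[
\Psi(w,e)+\Psi(e,w)=2\Psi(\one_A,\one_A)-2\Psi(\one_B,\one_B)
\]
are polynomials in $x$, and Proposition \ref{prop:means} applies. If $T=\emptyset$, then $w$ has period $k$ and average $0$, which is the first alternative in (c).

Let $T\ne\emptyset$, and take $f$, $g$ and $M$ as in \eqref{eq:fg}. By the Chinese remainder theorem, $f_i+g_j\in\{-1,0,1\}$ for all $i$ and $j$. Since $f_0=0$, the values of $g$ lie in $\{-1,0,1\}$. Exchanging $A$ and $B$ if necessary, we may assume that $g$ takes the value $1$. Since $g$ is nonconstant, the values of $f$ lie in $\{-1,0\}$, and $f=0$ if $g$ also takes the value $-1$. In all cases,
\[
e=-f+(1+2f)G,\qquad\text{where } G=|g|.
\]
Let $\theta<1$ be the average of $-f$, and let $\lambda$ be the average of $G$. Note that $\lambda\ne1/2$ because $M$ is odd.

Let $\gamma\in-T$. Since $\mu_k\cap\mu_M=\{1\}$, we have $\hat e(\zeta\gamma)=\widehat{(1+2f)}(\zeta)\,\hat G(\gamma)$ for $\zeta\in\mu_k$. Taking $\zeta=-1$ gives $\hat e(-\gamma)=0$, and summing over $\zeta$ gives $\eta(-\gamma)=(1+2f_0)\hat G(\gamma)=\hat G(\gamma)$. Also $\hat G(\gamma^2)=\hat G(\gamma)$, since $G_{2j}=G_j$ and $M$ is odd. So Lemma \ref{lem:double-pole} applies and yields
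\[
\hat G(\gamma)=\hat e(1)=(1-\theta)\lambda+\theta(1-\lambda).
\]
On the other hand, $\hat G(\gamma)$ is the average both of $G_j\gamma^{-j}$ and of $(G_j-1)\gamma^{-j}$, so $|\hat G(\gamma)|\le\min(\lambda,1-\lambda)$. This forces $\theta=0$ and $\hat G(\gamma)=\lambda$. Thus $f=0$, and $\gamma^j=1$ whenever $g_j\ne0$. As this holds for every $\gamma\in-T$, the sequence $g$ vanishes off the multiples of $M$. It has period $M$ and takes the value $1$, so $A=R(0,2M)$ and $B=R(M,2M)$.
\end{proof}

We can now say in which senses Burstein's theorem is best possible.

\begin{corollary} \label{cor:sharp}
Let $A_1,\dots,A_r$, where $r\ge2$, be pairwise disjoint nonempty subsets of $\N$.
\begin{itemize}
\item[(i)] If $\pk_{A_1},\dots,\pk_{A_r}$ are equidistributed with one another, then $r\le k$, with equality only when the $A_i$ are the residue classes modulo $k$.
\item[(ii)] If the $A_i$ cover $\N$ and a permutation of $(\pk_{A_1},\dots,\pk_{A_r})$ preserves its joint distribution for every $n$, then each set moved is a union of residue classes modulo $k$. In particular, if $m\nmid k$, then no nontrivial permutation of the $m$ residue classes modulo $m$ has this property.
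\item[(iii)] For any $A\subseteq\N$, the statistic $\pk_A$ is equidistributed with $\dd$ if and only if $A$ is a single residue class modulo $k$.
\end{itemize}
\end{corollary}

\begin{proof}
A member of an exceptional pair is not a union of classes modulo $k$, and it belongs to no other exceptional pair. So in (i), either $r=2$ and $k\ge4$, or all $A_i$ are unions of classes modulo $k$. This proves (i).

In (ii), suppose that the permutation sends $A$ to $B\ne A$, and put $w=\one_A-\one_B$. The sum of the $r$ statistics is $\pk$, so $(\pk_A,\pk)$ and $(\pk_B,\pk)$ are equidistributed. Hence $\Phi(w)=0$, and summing $(\pk_A-\pk_B)\pk$ over all paths gives $\Psi(w,e)+\Psi(e,w)=0$ for the constant sequence $e=1$. If $T\ne\emptyset$, then $\hat e$ and $\eta$ vanish on $T$ while $\hat e(1)=1$, contrary to Lemma \ref{lem:double-pole}. So $w$ has period $k$.

In (iii), sufficiency is part of Burstein's theorem. Conversely, if $\pk_A$ is equidistributed with $\dd$, and hence with $\pk_0$, then Proposition \ref{prop:means} applies to $w=\one_A-\one_{R(0,k)}$. So $A$ is periodic with density $1/k$, and we are done if $T=\emptyset$. Otherwise $k\ge4$ is even, and by \eqref{eq:fg} the sequence $(-1)^j\one_A(j)$ differs from $g_j$ by a constant on each class modulo $k$. As $g$ is nonconstant and has period coprime to $k$, it takes exactly two values. If the larger one has density $\lambda$, then $A$ has relative density $\lambda$ in each even class modulo $k$ and $1-\lambda$ in each odd class. So $A$ has density $1/2\ne1/k$, a contradiction.
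\end{proof}

\section{Extensions and generalizations} \label{sec:ext}

\subsection{Overlapping sets} \label{subsec:overlap}

When $A$ and $B$ overlap, Proposition \ref{prop:means} still describes $\one_A-\one_B$, but the means say nothing about $A\cap B$. The intersection need not be periodic, and the next theorem determines exactly where it is unrestricted.

\begin{theorem} \label{thm:overlap}
Let $A,B\subseteq\N$, and put $w=\one_A-\one_B$ and $S_j=w_0+\dots+w_{j-1}$. Assume that $k$ is odd, or that $k+2$ is a power of $2$, or that $w$ has period $k$. Then $\pk_A$ and $\pk_B$ are equidistributed if and only if
\begin{itemize}
\item $w$ has period $k$ and $S_k=0$, and
\item for each $r\in[0,k-1]$ with $S_r\ne0$, each of $A$ and $B$ either contains $R(r,k)$ or is disjoint from it.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $\pk_A$ and $\pk_B$ are equidistributed. The first condition follows from Proposition \ref{prop:means}. We claim that it implies, for every sequence $e$,
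\begin{equation} \label{eq:covariance}
z\bigl(\Psi(w,e)+\Psi(e,w)\bigr)=\Phi(y),\qquad\text{where } y_j=S_je_j-S_{j+1}e_{j+k}.
\end{equation}
By linearity, it is enough to take $w_j=\alpha^j$ with $\alpha\in\mu_k\setminus\{1\}$, and $e_j=v^j$ with $v$ an indeterminate. Then $p(\alpha)=1$, $\Phi[\alpha]=0$ and $S_j=(1-\alpha^j)/(1-\alpha)$. With $\Delta(v)=(1-v)(z-p(v))=z-1-v(z-v^k)$, we have
\[
\Phi[v]=\frac{1-v^k}{(z-v^k)\Delta(v)},\qquad \Delta(\alpha v)-\alpha\Delta(v)=(1-\alpha)(z-1).
\]
So \eqref{eq:Psi} gives
\[
z\Psi[\alpha,v]=\frac{\Phi[v]-\Phi[\alpha v]}{1-\alpha},\qquad
z\Psi[v,\alpha]=-\frac{(z-1)v^k\Phi[\alpha v]}{\Delta(v)}=-v^k\,\frac{\Phi[v]-\alpha\Phi[\alpha v]}{1-\alpha},
\]
and adding these proves \eqref{eq:covariance}.

Now take $e=\one_A+\one_B$. Then $y$ has finitely many values and $\Phi(y)=0$, so Proposition \ref{prop:means} applies to $y$. Let $T$ be the set it associates with $y$. We may assume that $w_r\ne0$ for some $r$. On $R(r,k)$ we have $e=1$, so $y=-w_r$ is constant there. Hence $\sum_{\alpha\in T}\hat y(\alpha)\alpha^r(\alpha^k)^m$ does not depend on $m$. The numbers $\alpha^k$ with $\alpha\in T$ are distinct and different from $1$, so $T=\emptyset$ and $y$ has period $k$.

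Finally, let $S_r\ne0$. If $w_r\ne0$, the second condition is automatic for $r$. If $w_r=0$, then $e_j-e_{j+k}=y_j/S_r$ is constant on $R(r,k)$. Since $e$ is bounded, this constant is $0$. So $e$ is constant on $R(r,k)$, as required.

For the converse, we use a variant of the shifting of down-steps in \cite[Lemma 1]{HSW}. Encode $P\in\mathcal{P}^k_n$ as $ud^{b_1}ud^{b_2}\cdots ud^{b_{kn}}$, where the $b_i\ge0$ sum to $n$ and $b_1+\dots+b_i\le\lfloor i/k\rfloor$ for all $i$. The non-rightmost peaks correspond to the indices $i<kn$ with $b_i>0$, and their heights are $i-k(b_1+\dots+b_{i-1})$. For $0\le r\le k-2$, let $\tau_r$ exchange $b_i$ and $b_{i+1}$ whenever $1\le i<kn$, $i\equiv r\pmod k$, and exactly one of them is nonzero. Since $\lfloor i/k\rfloor=\lfloor(i+1)/k\rfloor$, this is an involution on $\mathcal{P}^k_n$. It exchanges $\pk_r$ and $\pk_{r+1}$, and it preserves the level of each non-rightmost peak in the other classes.

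Cut $[0,k-1]$ into intervals, starting a new one at each $r$ with $S_r=0$. Then $w$ sums to $0$ on each interval. If an interval is a singleton $\{r\}$, then $A$ and $B$ agree on $R(r,k)$. In a longer interval, each $r$ has $S_r\ne0$ or $w_r\ne0$, so there $A$ and $B$ consist of equally many whole classes. A suitable composition of the maps $\tau_r$, with $r$ and $r+1$ in the same interval, therefore carries $\pk_A$ to $\pk_B$.
\end{proof}

\begin{example} \label{ex:overlap}
Let $k=3$. For every $E\subseteq R(0,3)$, the statistics $\pk_1+\pk_E$ and $\pk_2+\pk_E$ are equidistributed. On the other hand, for $E\subseteq R(1,3)$, the statistics $\pk_0+\pk_E$ and $\pk_2+\pk_E$ are equidistributed only when $E=\emptyset$ or $E=R(1,3)$.
\end{example}

\subsection{Counting the rightmost peak} \label{subsec:all}

As in \cite{Burstein}, a star will indicate that the rightmost peak is included, so that $\pk^*_A(P)$ is the number of all peaks of $P$ with level in $A$. This small change destroys the exceptional pairs and creates a different family. A \emph{run} of a set of integers is a maximal interval of integers contained in it.

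\begin{theorem} \label{thm:all-peaks}
Let $A,B\subseteq\N$ be disjoint and nonempty. Then $\pk^*_A$ and $\pk^*_B$ are equidistributed if and only if one of the following holds:
\begin{itemize}
\item[(i)] $A$ and $B$ are unions of equally many of the sets $R(i,k)\setminus\{0\}$;
\item[(ii)] $A=\bigcup_{i\in I}R(i,k+1)$ and $B=\bigcup_{i\in J}R(i,k+1)$, where $I,J\subseteq[1,k]$ have the same multiset of run lengths.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that the two statistics are equidistributed, and put $w=\one_A-\one_B$. Counting all peaks removes the term $1/(z-v^k)$ from \eqref{eq:Phi} and replaces $\phi_j$ by $h_j/(z-1)$. The proof of Proposition \ref{prop:means}, with $\Lambda$ omitted, shows that $w_j=\sum_\alpha c_\alpha\alpha^j+r_j$, where $r_j=0$ for $j\ge1$ and
\[
\sum_\alpha\frac{c_\alpha}{z-p(\alpha)}+\frac{r_0}{z-1}=0.
\]
By Lemma \ref{lem:injective}, $c_\alpha=0$ unless $\alpha\in(\mu_k\cup\mu_{k+1})\setminus\{1\}$. So $w_j=f_j+g_j$ for $j\ge1$, where $f$ has period $k$, $g$ has period $k+1$, and both have average $0$. The residues at $z=0$ and $z=1$ give $g_0=0$ and $f_0+r_0=0$, so $w_0=0$. By the Chinese remainder theorem, $f_i+g_j\in\{-1,0,1\}$ for all $i,j$, and so $f$ and $g$ are integer-valued. If $g=0$, then (i) holds. Otherwise $g$ takes both a positive and a negative value, which forces $f=0$. Then $A$ and $B$ have the form in (ii) for some $I,J\subseteq[1,k]$. It remains to show that (i) is sufficient, and that for sets of the latter form the condition on runs is necessary and sufficient.

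In both cases we use \eqref{eq:C} with $q_j=q$ for $j\in A$ and $q_j=1$ otherwise, so that $C_0$ is the generating function of $\pk^*_A$. In case (i) we have $q_0=1$, so $C_0=1/(1-xC_1\cdots C_k)$. Let $A'$ be the union of classes modulo $k$ with $A'\setminus\{0\}=A$. Replacing $A$ by $A'$ does not change $C_j$ for $j\ge1$, and it makes the whole sequence $C_j$ periodic with period $k$. By \eqref{eq:Z}, the generating function of $\pk_{A'}$ is therefore also $1/(1-xC_1\cdots C_k)$. The same holds for $B$, and Burstein's theorem finishes this case.

Now let $A=\bigcup_{i\in I}R(i,k+1)$ with $I\subseteq[1,k]$. Then $C_j$ has period $k+1$. With $X=xC_0\cdots C_k$, equation \eqref{eq:C} gives $C_j=1+X$ for $j\in[0,k]\setminus I$, and $C_j=1+X+(q-1)X/C_{j-1}$ for $j\in I$. So if $[a+1,a+\ell]$ is a run of $I$, then $C_a\cdots C_{a+\ell}=D_{\ell+1}$, where
\[
D_0=1,\qquad D_1=1+X,\qquad D_m=(1+X)D_{m-1}+(q-1)XD_{m-2}.
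\]
If the runs of $I$ have lengths $\ell_1,\dots,\ell_t$, it follows that
\begin{equation} \label{eq:runs}
C_0=1+X,\qquad X=xE_I(X),\qquad E_I(X)=(1+X)^{k+1-|I|-t}\prod_{i=1}^tD_{\ell_i+1}.
\end{equation}
Thus $C_0-1$ is the compositional inverse of $X/E_I(X)$, and $\pk^*_A$ and $\pk^*_B$ are equidistributed exactly when $E_I=E_J$ as polynomials in $X$ and $q$. The run lengths clearly determine $E_I$. Conversely, at $q=0$ we have $D_m=1+X+\dots+X^m$. If $\ell$ is the greatest run length, then $\ell+2$ is the greatest order of a root of unity at which $E_I|_{q=0}$ vanishes. Cancelling $D_{\ell+1}$ and repeating, we recover all the run lengths from $E_I$.
\end{proof}

Taking $I$ to be a singleton and applying Lagrange inversion to \eqref{eq:runs}, we obtain the following.

\begin{corollary} \label{cor:k-plus-one}
For $n\ge1$ and each $i\in[0,k-1]$, the number of all peaks at heights $i$ modulo $k+1$ has the generating polynomial
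\[
\frac1n\,[X^{n-1}]\,(1+X)^{(k-1)n}\bigl(1+(1+q)X+X^2\bigr)^n
\]
on $\mathcal{P}^k_n$, independently of $i$.
\end{corollary}

\begin{example} \label{ex:ternary}
For $k=2$ and $n=3$, this polynomial is $6+5q+q^2$. It counts the twelve paths by their peaks at heights $0$ modulo $3$, and also by their peaks at heights $1$ modulo $3$.
\end{example}

\bigskip

For non-rightmost peaks, one case is not settled here: that of overlapping sets for which $\one_A-\one_B$ does not have period $k$, when $k$ is even and $k+2$ is not a power of $2$. We know of no equidistributed pair of this kind. We would also like to see a bijective proof of Theorem \ref{thm:exceptional}. By the proof of Corollary \ref{cor:sharp}(ii), such a bijection cannot always preserve the total number of peaks.

\end{document}
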